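# Pure Equilibria of Support Maximizers in the Hotelling-Downs Model with Limited Attraction: Easy for Equal Widths, PLS-Complete for Nearly Equal Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hotelling-Downs model with limited attraction, agents place intervals of given widths on $[0,1]$ and share the clients they cover. Shen and Wang proved that a pure Nash equilibrium exists when agents maximize their support. We determine the complexity of finding one when the client density is a step function and all numbers are given in binary.

With equal widths, an equilibrium can be found in polynomial time. With unequal widths, the problem is PLS-complete. For every fixed integer $m\ge1$ and every fixed $\varepsilon>0$, it remains so when the density lies in $[1-\varepsilon,1+\varepsilon]$ and all widths lie in $[(1-\varepsilon)/m,\,1/m]$. The number of distinct widths grows with the instance. The same class contains games and initial profiles from which every best response path to an equilibrium is exponentially long, and computing an equilibrium reachable from a given profile is PSPACE-hard.

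## 1 Introduction

The model of Hotelling [13] and Downs [7] describes firms or candidates who compete by choosing points on a line. Its predictions rest on pure Nash equilibria, which can already fail to exist with three competitors [8].

Feldman, Fiat and Obraztsova [11] proposed a variant with limited attraction. Each agent attracts only the clients in an interval, and a client chooses uniformly among the agents who attract her. They constructed equilibria for uniform clients and a common interval width. Shen and Wang [19] allowed arbitrary densities and widths. They showed that the game between support maximizers has a potential, and hence a pure equilibrium, and they suggested best response dynamics as a way to reach it. Related models appear in [2, 4], and algorithms for the classical model are given in [3].

An equilibrium is a convincing prediction only if it can be found. In general congestion games, finding one is complete for the local search class PLS [1, 10, 14], so a polynomial algorithm is considered unlikely. The closest results to ours are those of Gairing [12] on covering games and of Deng et al. [6] on customer attraction games. The latter prove PLS-completeness under the same sharing rule, but their agents attract *arbitrary sets* of clients.

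These reductions choose the strategy sets so as to encode a graph, and on a line that freedom is gone. An agent is described by a single number, may stand anywhere, and can cover whatever a narrower agent covers. A move changes the congestion on only two intervals. To our knowledge, the complexity of the one-dimensional model was unknown. We show that it is as hard as general congestion games, even arbitrarily close to the uniform instances of [11].

### 1.1 Results and contributions

All results concern pure equilibria under support utility, with rational step densities and rational widths.

- With equal widths, an exact equilibrium can be computed in polynomial time (Theorem 2).
- With unequal widths, the problem is PLS-complete. For any fixed $m$ and $\varepsilon$, this holds with density in $[1-\varepsilon,1+\varepsilon]$ and widths in $[(1-\varepsilon)/m,1/m]$ (Theorem 3).
- In that class, best response dynamics can need exponentially many steps under every order of moves. Computing a reachable equilibrium is PSPACE-hard (Theorem 4).
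- An additive $\delta$-equilibrium can be found in time polynomial in the input length and $1/\delta$. Polynomial dependence on $\log(1/\delta)$ would give polynomial algorithms for all of PLS (Corollary 1).

The hard instances use many distinct widths and a density that is not exactly constant. We leave open the case of a fixed number $k\ge2$ of widths, and the case of exactly uniform clients with unequal widths.

Several ingredients are known. Theorem 2 combines a discretization with the total unimodularity method of [5]. Gates with geometrically decreasing weights, and vertices whose tied heavy edges let a light edge decide, are standard in Local Max-Cut [9, 15, 18]. Edges are encoded by shared resources in [1, 6], and [6] uses dummy agents to adjust congestion. The new steps are a reduction to networks that fit on a line, and a way to confine agents who are free to go anywhere.

Section 2 gives the definitions, and Section 3 treats equal widths. Section 4 proves hardness for a class of networks, and Section 5 turns these networks into games. Section 6 studies dynamics and approximation.

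## 2 Attraction games and local search

There are $n$ agents, with widths $w_i\in(0,1]$, and a client density $f$ on $[0,1]$. We record a location by its left endpoint, so agent $i$ chooses $x_i\in[0,1-w_i]$ and covers $[x_i,x_i+w_i]$. Let $c(t)$ be the number of agents covering $t$, and let $c_{-i}(t)$ be this number without agent $i$. The *support utility* is
$$u_i(\vec x)=\int_{x_i}^{x_i+w_i}\frac{f(t)}{c_{-i}(t)+1}\,dt .$$

A profile is a *$\delta$-equilibrium* if no agent can gain more than $\delta$ by moving. An *equilibrium* is a $0$-equilibrium. In a *best response step*, an agent who is not at a best response moves to one.

Write $H(k)=\sum_{j=1}^k1/j$. As shown in [19], following Rosenthal [17], a move changes the mover's utility and the potential
$$\Phi(\vec x)=\int_0^1 f(t)H(c(t))\,dt$$
by the same amount.

The input lists the $n$ widths and the breakpoints and values of the step function $f$, as rational numbers in binary.

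**Example.** Let $f\equiv1$, and let $mK$ agents have width $1/m$. Divide $[0,1]$ into $m$ equal tiles and put $K$ agents on each. The congestion is constant, so this profile maximizes $\Phi$ by concavity of $H$. Our hard instances are small perturbations of this game.

**Lemma 1.** *Finding an equilibrium is in PLS.*

*Proof.* Let $D$ be a common denominator of the widths and breakpoints, and consider profiles on the grid $\frac1D\mathbb Z$. Against such a profile, $u_i$ is continuous and piecewise linear in $x_i$. It has polynomially many breakpoints, all on the grid. So we can find in polynomial time a grid location that is a best response among all real locations. On the grid, $\Phi$ is efficiently computable, and its values have a common denominator of polynomial length. Its local maxima under these best responses are equilibria. ∎

A *quadratic function* on a graph $(V,E)$ has the form
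$$Q(\sigma)=\sum_{v\in V}\theta_v\sigma_v+\sum_{uv\in E}J_{uv}[\sigma_u\ne\sigma_v],\qquad \sigma\in\{0,1\}^V .$$
We call $\theta_v$ a *bias* and $J_{uv}$ a *weight*. An edge is *cut* if its ends have different values. The *gain* of flipping a vertex is the resulting change in $Q$. An *ascent* is a sequence of flips of positive gain, and a *local maximum* is a state with no such flip. We call $Q$ *tie-free from $s$* if no state reachable from $s$ by an ascent has a flip of gain zero.

We use the following known facts about Local Max-Cut, which is the case of zero biases.

**Theorem 1.** *For quadratic functions with integer coefficients:*

1. *Finding a local maximum is PLS-complete [18].*
2. *Computing a local maximum reachable by an ascent from a given state is PSPACE-hard [16, 18].*
3. *There are instances with $O(k)$ vertices and $O(k)$-bit weights, and initial states, from which every ascent to a local maximum has length $\Omega(2^k)$ [15].*

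## 3 Computing a Nash equilibrium with equal widths

**Theorem 2.** *If all agents have the same width $w$, a maximizer of $\Phi$, and hence an equilibrium, can be computed in polynomial time.*

*Proof.* Let $\mathcal B$ be the set of breakpoints of $f$, including $0$ and $1$. Cut $[0,1-w]^n$ by the hyperplanes
$$x_i=b,\qquad x_i+w=b,\qquad x_i=x_j,\qquad x_i+w=x_j\qquad(b\in\mathcal B,\ i\ne j).$$
The potential is affine on each resulting polytope, so it has a maximum at a vertex. At a vertex, equations of the last two types link every coordinate to one fixed by an equation of the first two types. Otherwise a group of coordinates could be translated. Hence some maximizer uses only locations in
$$Y=\{b+jw:\ b\in\mathcal B,\ j\in\mathbb Z,\ |j|\le n\}\cap[0,1-w].$$

The points of $Y\cup(Y+w)$ cut $[0,1]$ into segments $I$. Use variables $z_y\ge0$ for $y\in Y$ and $t_{I,k}\in[0,1]$ for $1\le k\le n$, and solve
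$$\max\sum_{I,k}\frac{t_{I,k}}{k}\int_I f\quad\text{subject to}\quad \sum_yz_y=n,\qquad \sum_{y:\,I\subseteq[y,y+w]}z_y=\sum_kt_{I,k}\ \text{ for all } I.$$
In each constraint, the variables $z_y$ that occur are consecutive in the order of $Y$. Each $t_{I,k}$ occurs in just one equation. The matrix is therefore totally unimodular, and an integral optimum can be found in polynomial time. For integral $z$, the best choice of $t$ gives exactly the potential of the profile with $z_y$ agents at each $y$. ∎

## 4 Hardness of local search in hub networks

The following networks are the ones we will realize on the line.

**Definition 1.** A *hub network with slack $\eta$* is a quadratic function with positive weights whose vertices are divided into *hubs* and *satellites* so that:

- no two hubs are adjacent;
- each satellite $v$ has bias zero and is adjacent to exactly one hub, by an edge whose weight we denote by $J_v$;
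- the satellites induce disjoint paths, called *chains*;
- the chain edges at a satellite $v$ have total weight at most $(1+\eta)J_v$.

Subdividing the edges of a graph gives this shape, but it creates false local maxima. An uncut edge can sit in the middle of a path, where neither endpoint can profit from it. We therefore add a circuit of very small weight. It finds a vertex that ought to flip and brings the uncut edges to that vertex.

**Lemma 2.** *Given an integer quadratic function $Q$ on $(V,E)$ and a rational $\eta\in(0,1)$, we can construct in polynomial time a hub network $\widehat Q$ with slack $\eta$ whose vertex set contains $V$. Its graph does not depend on $\eta$, and:*

1. *Every local maximum of $\widehat Q$ restricts to a local maximum of $Q$.*
2. *If $Q$ is tie-free from $s$, we can compute an extension $\hat s$ of $s$ such that every ascent of $\widehat Q$ from $\hat s$ restricts, after deleting repeated states, to an ascent of $Q$.*

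*Proof.* The network has heavy edges and light edges.

*Heavy edges.* The vertices of $V$ are hubs and keep their biases. Put $B=1+\sum|\theta_v|+\sum|J_{uv}|$. Replace each edge $uv$ by two paths from $u$ to $v$:

- a short path of three edges, each of weight $B+J_{uv}$;
- a long path of six edges, each of weight $B$.

All these weights are at least $1$. The interior vertices of the paths are called *relays* and have bias zero. The middle relay of each long path is a hub, and the other relays are satellites.

*Targets.* For $s\in\{0,1\}^V$, let $u$ be the first vertex whose flip has positive gain in $Q$, if there is one. On each path from $u$ to a neighbor $v$, give the relays the *target values* that alternate starting from $s_v$. With these values every edge of the path is cut, except possibly the edge at $u$. All other relays have target $0$.

The targets and their negations are computed from $s$ by a polynomial-size circuit of NOR gates with one or two inputs. Number the gates $1,\dots,M$ in topological order, and make each gate a hub.

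*Light edges.* Let $N$ be the total number of vertices in the finished graph, and put $\omega_j=\eta(2N)^{-j}$. A *wire of strength $\omega$* from hub $a$ to hub $b$ is a path $a,y,y',b$ through two new satellites, with weights
$$2\omega,\qquad(1+\eta)\omega,\qquad\omega .$$
Gate $j$ receives a wire of strength $\omega_j$ from each of its $k\in\{1,2\}$ inputs, and has bias $-(k-1)\omega_j$.

Let $\omega_*=\omega_{M+1}$. A hub relay receives a wire of strength $\omega_*$ from the gate computing its negated target. A satellite relay $z$ is joined to the gate $a$ computing its target by a path $a,d,z$, where $d$ is a new satellite and the weights are $2\omega_*$ and $\omega_*$.

Every chain has the form $y,y'$ or $d,z,z',d'$. A satellite relay on a path of weight $W\ge1$ has chain weight $W+\omega_*\le(1+\eta)W$. The slack condition is immediate for the other satellites. So $\widehat Q$ is a hub network.

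The light edges at a vertex of $V$ have total weight less than $2N\omega_1=\eta$. The outgoing edges of gate $j$ have total weight less than $2N\omega_{j+1}=\omega_j$.

*Proof of (1).* Let $\sigma$ be a local maximum, and let $s$ be its restriction to $V$. Each vertex $y$, $y'$ or $d$ has two edges, and the heavier one must be cut. So in a wire from $a$ we have $\sigma_{y'}=\sigma_a$, and each $d$ is the negation of its gate.

If the inputs of gate $j$ have values $a_1,\dots,a_k$, then changing the gate from $0$ to $1$ gains $\omega_j(1-2\sum_i a_i)$, up to an error smaller than $\omega_j$. Hence every gate computes its NOR correctly. It follows that the unique light edge of a relay is cut exactly when the relay has its target value.

Suppose $s$ is not a local maximum, and let $u$ be the selected vertex. We claim that all relays on paths from $u$ have their target values. Otherwise take an incorrect relay farthest from $u$ on its path. Its heavy edge leading away from $u$ is uncut. Flipping the relay cuts that edge, loses at most the other heavy edge, which has the same weight, and cuts the light edge. The gain is positive, a contradiction.

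Thus the neighbor of $u$ on the short path to $v$ has value $s_v$, and its neighbor on the long path has value $1-s_v$. As a function of $\sigma_u$, these two edges contribute
$$(B+J_{uv})[\sigma_u\ne s_v]+B[\sigma_u=s_v]=B+J_{uv}[\sigma_u\ne s_v].$$
So the gain of flipping $u$ in $\widehat Q$ is within $\eta$ of its gain in $Q$, which is at least $1$. This is again a contradiction.

*Proof of (2).* The two paths replacing an edge form a cycle of length nine. Call an uncut edge of this cycle a *token*. Define $\hat s$ by letting both paths alternate from one common endpoint, with arbitrary values on the rest of the added vertices. Each cycle then has exactly one token. It lies on the short path if $s_u=s_v$, and on the long path otherwise.

We show by induction that along any ascent each cycle keeps exactly one token, and the state on $V$ follows an ascent of $Q$. Only flips of relays and of vertices in $V$ matter.

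A relay next to the token just moves the token when it flips. Any other relay would lose at least $2$ and gain at most $\omega_*$, so it cannot flip.

Now consider a flip of $u\in V$. On a cycle whose token is next to $u$, the token moves past $u$, and the cut weight changes exactly as $J_{uv}[s_u\ne s_v]$ does. On any other cycle through $u$, the flip loses $2B+J_{uv}$. If there is a cycle of the second kind, the total gain is at most $-2B+(B-1)+\eta<0$. Hence all tokens of cycles through $u$ are next to $u$, and the gain is within $\eta$ of the gain in $Q$. By tie-freeness the latter is a nonzero integer, so it is positive. ∎

We may add isolated hubs of bias zero before fixing the weights. So we can assume that $N$ exceeds any given constant.

## 5 Hardness of Nash equilibrium with nearly equal widths

Fix an integer $m\ge1$ and a rational $\varepsilon\in(0,1)$. Let $\mathcal G(m,\varepsilon)$ be the class of games with
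$$1-\varepsilon\le f\le1+\varepsilon,\qquad \frac{1-\varepsilon}{m}\le w_i\le\frac1m\quad\text{for all } i .$$

**Theorem 3.** *Finding an equilibrium of a game in $\mathcal G(m,\varepsilon)$ is PLS-complete.*

The idea is to make the congestion close to a large number $K$ everywhere. To first order, an agent then cares only about the mass it covers, and small ripples in the density leave it just two good locations. The choice between these two depends on terms of order $1/K^2$, which will reproduce a hub network.

Throughout this section, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and depend only on $m$ and $\varepsilon$. We assume that $N$ is sufficiently large. Put
$$T=N^4,\qquad K=N^{12},\qquad A=30N,\qquad\kappa=\varepsilon/4 .$$
Take a hub network with $N$ vertices and slack $1/K$. Multiply it by a positive constant so that $K^2(\sum J_{uv}+\sum|\theta_v|)\le1/2$.

We build the game on $[0,mT]$ with an unnormalized density, and rescale at the end. *Tile $j$* is the interval $[(j-1)T,jT]$. For $0\le k\le N$, *slot $k$* is $[b_k,b_k+A]$, where $b_k=T-10A(N+1-k)$.

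**Agents.** There are $mK$ agents. Each has a set $X_i$ of intended locations, although it may choose any location.

- There are $mK-3N$ *background agents*, with width $T$ and $X_i=\{0,T,\dots,(m-1)T\}$.
- There are $2N$ *ballast agents*, with width $b_0-5$ and $X_i=\{5\}$.
- Each vertex $v$ has a *vertex agent*. It is assigned a *left window* $[p_v,p_v+\ell_v]$ and a *right window* $[q_v,q_v+\ell_v]$. Its width is $q_v-p_v$, and $X_v=\{p_v,p_v+\ell_v\}$.

Location $p_v$ represents $\sigma_v=0$ and covers the left window but not the right one. Location $p_v+\ell_v$ represents $\sigma_v=1$ and does the reverse.

A profile is *tiled* if $K-3N$ background agents cover exactly tile 1, and $K$ cover exactly each other tile. It is *admissible* if, in addition, $x_i\in X_i$ for every agent. Up to permuting background agents, admissible profiles are the states of the network.

**Windows.** A hub with $d$ satellites has window length $10(d+1)$. The left windows of the hubs are placed one after another, starting at $10$, with gaps of length $10$. They lie in $[10,A]$.

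The left window of the $k$-th satellite of hub $u$ starts at $p_u+10k$. The window lengths of the satellites are fixed in Lemma 3 and sum to at most $1$.

Each hub and each chain receives its own slot, other than slot $0$. The right window of a hub starts at the beginning of its slot. For a chain $v_1,\dots,v_k$, we place consecutive intervals
$$I_{v_1},\ I_{v_1v_2},\ I_{v_2},\ \dots,\ I_{v_{k-1}v_k},\ I_{v_k}$$
at the beginning of its slot. The right window of $v_i$ is the union of the intervals whose label contains $v_i$.

The endpoints of the windows divide them into *cells*. A cell lies in one window (it is *private*) or in two (it is *shared*). Shared cells correspond bijectively to edges of the network.

Let $r(I)$ be the number of agents that cover cell $I$ in every admissible profile. It depends only on the order of the windows, and $r(I)=K-O(N)$. Ballast agents cover the left windows and miss the right ones, so
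$$r(I)\ge K-N\ \text{ for left cells},\qquad r(I)+2\le K-2N\ \text{ for shared right cells}.\tag{1}$$

**Density.** Let $P$ consist of the point $5$ and the endpoints of all left windows. Let $P'$ consist of $b_0$, the endpoints of the right windows of hubs, and the entire right windows of satellites. Define
$$\alpha(t)=\max\{0,1-\operatorname{dist}(t,P)\},\qquad \beta(t)=\max\{0,1-\operatorname{dist}(t,P')\},$$
and $\tau(t)=\min\{1,\operatorname{dist}(t,T\mathbb Z)\}$. On tile $j$, put
$$g(t)=\kappa\Big(\beta(t)-\alpha\big(t-(j-1)T\big)-\frac{j-1}{2m}\,\tau(t)\Big).$$
This function is continuous and piecewise linear, and it vanishes at the tile boundaries. Its three terms vary on disjoint sets, so $|g'|\le\kappa$. The density is
$$f=1+g'+e,$$
where the small step function $e$ is supplied by the next lemma.

**Lemma 3.** *We can compute in polynomial time positive lengths for the satellites' cells, and a step function $e$, such that:*

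1. *The window lengths of the satellites sum to at most $1$, $e$ vanishes outside the windows, and $|e|=O(N/K)$.*
2. *In an admissible profile, a vertex agent who switches to its other intended location changes its utility by half the gain of the corresponding flip.*

*Proof.* We will give the shared cell $I$ of each edge $uv$ the mass
$$\mu(I)=J_{uv}(r+1)(r+2),\qquad r=r(I).\tag{2}$$
When $v$ covers this cell, its share is
$$\frac{\mu(I)}{r+1}-J_{uv}\sigma_u\ \text{ for a right cell},\qquad \frac{\mu(I)}{r+2}+J_{uv}\sigma_u\ \text{ for a left cell}.$$
Let $R_v$ be the sum of $\mu(I)/(r(I)+1)$ over the right cells of $v$, where $\mu$ denotes mass. Let $L_v$ be the same sum over its left cells, with denominator $r(I)+2$ for shared cells. Moving from $0$ to $1$ changes the utility of $v$ by
$$R_v-L_v-\sum_uJ_{uv}\sigma_u .$$
The corresponding flip gains $\theta_v+\sum_uJ_{uv}(1-2\sigma_u)$. So it suffices to arrange (2) and
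$$R_v-L_v=h_v,\qquad\text{where } h_v=\tfrac12\Big(\theta_v+\sum_uJ_{uv}\Big).\tag{3}$$

*Satellites.* On their right windows $g'=0$. We set $e=0$ there, so that mass equals length. Equation (2) then fixes the lengths of the shared right cells.

The left window of satellite $v$ is a single cell, shared with its hub. Let $\rho$ be its value of $r$. Under (2) we have $L_v=J_v(\rho+1)$. Equation (3) therefore holds if the private cell $I_v$ has length
$$\big(r(I_v)+1\big)\Big[h_v+J_v(\rho+1)-\sum_{u}J_{uv}\big(r(I_{uv})+2\big)\Big],$$
where $u$ ranges over the chain neighbors of $v$. This length is positive. Indeed, $h_v>0$, and by (1) and the slack condition the sum is at most
$$(1+1/K)J_v(K-2N)<J_v(K-N+1)\le J_v(\rho+1).$$

This determines $\ell_v$. Since $0<h_v\le2J_v$, we have $R_v=(1+O(N/K))KJ_v$, and hence
$$\ell_v=(1+O(N/K))K^2J_v .$$
By our scaling, these lengths sum to at most $1$.

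The integral of $g'$ over the left window of $v$ is zero. To obtain (2) there, we set
$$e=\frac{J_v(\rho+1)(\rho+2)}{\ell_v}-1=O(N/K)$$
on that window.

*Hubs.* Set $e=0$ on the private left cells. This determines $L_v$ for each hub $v$. Its left window has mass $(1+O(N/K))\ell_v$, so $L_v=(1+O(N/K))\ell_v/K$.

Its right window is one private cell $I$, over which $g'$ integrates to zero. To obtain (3), we set
$$e=\frac{(r(I)+1)(L_v+h_v)}{\ell_v}-1$$
on $I$. This is $O(N/K)$, because $|h_v|\le K^{-2}$ and $\ell_v\ge10$. All numbers used are rationals of polynomial length. ∎

The windows have total length $O(N)$, so $\int|e|=O(N^2/K)$. Up to this error, agent $i$ at location $x$ covers mass $w_i+M_i(x)$, where
$$M_i(x)=g(x+w_i)-g(x).$$

**Lemma 4.** *The function $M_i$ has a constant value $M_i^*$ on $X_i$, and for every location $x$,*
$$M_i(x)\le M_i^*-\frac{\kappa}{2m}\min\{1,\operatorname{dist}(x,X_i)\}.$$

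*Proof.* For a background agent, $M_i(x)=-\kappa\big(\beta(x)+\tau(x)/(2m)\big)$. This gives the claim with $M_i^*=0$.

For any other agent, $M_i=2\kappa$ on $X_i$. If $x+w_i>T$, then $g(x+w_i)\le0$ and $-g(x)\le3\kappa/2$, which suffices.

Suppose $x+w_i\le T$. Since $w_i=T-O(N^2)$, we have $\beta(x)=\alpha(x+w_i)=0$. Thus $M_i(x)=2\kappa-\kappa D$, where
$$D=\min\{1,\operatorname{dist}(x,P)\}+\min\{1,\operatorname{dist}(x+w_i,P')\}.$$
It is enough to show that $D<1$ implies $D\ge\operatorname{dist}(x,X_i)$.

If $D<1$, then $x\le A+1$. So $x+w_i$ is within $A+1$ of the agent's own slot, which is slot $0$ for a ballast agent. Different slots are at least $9A$ apart. Hence the point of $P'$ nearest to $x+w_i$ lies in the agent's own slot.

For a hub or ballast agent, the part of $P'$ in that slot is $X_i+w_i$. So the second term of $D$ equals $\operatorname{dist}(x,X_i)$.

For a satellite $v$, that part is an interval of length at most $1$ containing $q_v$, so $|x-p_v|<2$. All points of $P\setminus X_v$ are at distance at least $9$ from $p_v$. So the first term of $D$ equals $\operatorname{dist}(x,X_v)$. ∎

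**Lemma 5.** *In a tiled profile, every best response of every agent $i$ lies in $X_i$.*

*Proof.* Almost everywhere we have $c_{-i}+1=K+O(N)$, and therefore
$$\frac{Kf}{c_{-i}+1}=1+g'+O(N/K).$$
So $x\mapsto Ku_i(x,\vec x_{-i})-M_i(x)$ has Lipschitz constant $O(N/K)$.

Let $x\notin X_i$, and let $x^*$ be a nearest point of $X_i$. Since $|x-x^*|\le mT$, Lemma 4 gives
$$K\big(u_i(x^*,\vec x_{-i})-u_i(x,\vec x_{-i})\big)\ge\Big(\frac{\kappa}{2m^2T}-O(N/K)\Big)|x-x^*|>0.\tag{4}$$
Thus $x$ is not a best response. ∎

For $m=1$ the background agents cannot move, so every profile is tiled. For larger $m$, the tiling has to be deduced from the equilibrium conditions.

**Lemma 6.** *Every equilibrium is tiled. In an admissible profile, no background agent can improve.*

*Proof.* Fix an equilibrium. Let $F=\int f=mT+O(N^2/K)$, and put $\psi=K/(c+1)$.

*Step 1: every agent is near an intended location.* A background agent may move to any tile, so its utility is at least $\frac1m\int f/(c+1)$. There are $mK-3N$ such agents, and their utilities sum to at most $F$. Hence
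$$\int f\psi\le F+O(NT/K).$$

By Lemma 4, a background agent covers mass at most $T+O(N^2/K)$. Each of the other $3N$ agents covers mass $O(T)$. The covered masses sum to $\int fc$, so
$$\int f/\psi\le F+O(NT/K).$$

Since $\psi+1/\psi-2=(\psi-1)^2/\psi$, adding these bounds gives $\int f(\psi-1)^2/\psi=O(NT/K)$. By Cauchy–Schwarz,
$$\int f|\psi-1|\le\Big(\int f\frac{(\psi-1)^2}{\psi}\Big)^{1/2}\Big(\int f\psi\Big)^{1/2}=O\big(T\sqrt{N/K}\big)=o(1).\tag{5}$$

At each point, $K/(c_{-i}+1)$ equals either $\psi$ or $K/c$, and in the second case $c\ge1$ and
$$|K/c-1|\le2|\psi-1|+2\psi/K.$$
Consequently $Ku_i(x,\vec x_{-i})=w_i+M_i(x)+o(1)$, uniformly in $i$ and $x$. By Lemma 4, every agent is within $o(1)$ of $X_i$.

In particular, the vertex and ballast agents lie inside tile 1. Each background agent stands at $(j-1)T+\varphi$ for some tile $j$ and some *offset* $\varphi\in(-1,1)$. Let $k_j$ count the background agents of tile $j$. On that tile, except within distance $1$ of its ends, $c=k_j+O(N)$. So (5) gives $k_j=(1+o(1))K$.

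*Step 2: all offsets are zero.* Suppose the largest offset $\varphi$ is positive. Let $a_j$ count the agents of tile $j$ with this offset, so that $a_m=0$, and put $a_0=0$. Choose $j$ with $a_j$ maximal, and move one of these $a_j$ agents slightly to the left.

It gains points just to the left of $(j-1)T+\varphi$. There the density is $1-\kappa(j-1)/(2m)$, and the congestion before the move is at most
$$k_j-a_j+a_{j-1}+3N\le k_j+3N .$$
It loses an equal length just to the left of $jT+\varphi$. There the density is $1-\kappa j/(2m)$, and the congestion is at least
$$k_{j+1}-a_{j+1}+a_j\ge k_{j+1}.$$
The first density exceeds the second by a fixed constant, while $(k_j+3N+1)/k_{j+1}=1+o(1)$. So the move is profitable, a contradiction.

Negative offsets are excluded by the mirror image of this argument. Just to the left of the right end of tile $j$ the density is $1+\kappa(j-1)/(2m)$, which increases with $j$.

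*Step 3: the tiles hold equally many agents.* Let $n_j$ be the total number of agents in tile $j$. Thus $n_1=k_1+3N$ and $\sum_j n_j=mK$. A background agent on a tile with $\nu=(1+o(1))K$ agents in total has utility
$$T/\nu+O(N^3/K^2).\tag{6}$$
For $j\ge2$ the error is zero. For $j=1$ the tile has mass $T+O(N^2/K)$, and the congestion equals $\nu$ outside a set of length $O(N^2)$, on which it is $\nu-O(N)$.

The difference $T/\nu-T/(\nu+1)=(1+o(1))N^4/K^2$ dominates the error in (6). So if $n_j\ge n_{j'}+2$, a background agent profits by moving from tile $j$ to tile $j'$. The numbers $n_j$ therefore differ by at most one, and so all equal $K$. The equilibrium is tiled.

Finally, consider an admissible profile. By Lemma 5, every best response of a background agent is a tile. By (6), changing tiles lowers its utility. So it is already at a best response. ∎

*Proof of Theorem 3.* Membership is Lemma 1. For hardness, take an integer quadratic function $Q$ and construct the graph of Lemma 2. This fixes $N$. Choose the weights with $\eta=N^{-12}$, and build the game above.

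Shrink the line to $[0,1]$ and normalize the density. This multiplies all utilities by one positive constant. Before rescaling, the widths lie in $[T-O(N^2),T]$, and $|f-1|\le\varepsilon/4+o(1)$, and $F/(mT)=1+o(1)$. So the resulting game belongs to $\mathcal G(m,\varepsilon)$. It is constructed in polynomial time.

Any equilibrium is tiled by Lemma 6, and hence admissible by Lemma 5. By Lemma 3 it represents a local maximum of $\widehat Q$. By Lemma 2 this restricts to a local maximum of $Q$. Theorem 1(1) completes the proof. ∎

## 6 Best response dynamics and approximate equilibria

To apply the second part of Lemma 2, we must remove ties without creating shortcuts. We do so by splitting every flip into two halves.

**Lemma 7.** *Given an integer quadratic function $Q$ and a state $s$, we can construct in polynomial time an integer quadratic function $Q'$ that is tie-free from a state $s'$. The maximal ascents of $Q'$ from $s'$ correspond to the maximal ascents of $Q$ from $s$, with two flips for each flip of $Q$.*

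*Proof.* Regard $Q$ as a multilinear polynomial. Let $\Gamma=\sum|\theta_v|+\sum|J_{uv}|$, which bounds all gains in absolute value, and put $C=2\Gamma+2$. Replace each variable by two bits $a_v,b_v$, write $d_v=a_v-b_v$, and define
$$Q'(a,b)=4Q\Big(\frac{a+b}2\Big)-\sum_vd_v-C\sum_{u<v}d_ud_v-3C\sum_v(1-a_v)b_v .$$
Start from $a=b=s$.

Consider a state with $a=b$, and let $\Delta$ be the gain of flipping $v$ in $Q$. Changing $(a_v,b_v)$ to $(0,1)$ has negative gain. Changing it to $(1,0)$ gains $2\Delta-1$. This is nonzero, and it is positive exactly when $\Delta>0$.

After such an improving step, completing the flip of $v$ gains $2\Delta+1>0$, and undoing it gains $1-2\Delta<0$. A flip in any other pair gains at most $2\Gamma+1$ from the first two terms of $Q'$ and loses at least $C$ from the last two. So completing the flip is the only improving move, and there are no ties.

Finally, $2xy=x+y-[x\ne y]$ for bits $x,y$. So doubling $Q'$ puts it in the form of Section 2 with integer coefficients. ∎

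**Theorem 4.** *Fix $m\ge1$ and a rational $\varepsilon\in(0,1)$.*

1. *There are a constant $\gamma>0$ and infinitely many games in $\mathcal G(m,\varepsilon)$, with initial profiles, from which every sequence of best response steps ending in an equilibrium has length at least $2^{L^\gamma}$. Here $L$ is the input length.*
2. *Given a game in $\mathcal G(m,\varepsilon)$ and a profile, it is PSPACE-hard to compute an equilibrium reachable from that profile by best response steps.*

*Proof.* Given $Q$ and $s$, apply Lemma 7, then Lemma 2, then the construction of Section 5. Start from an admissible profile representing the extension of $s'$ given by Lemma 2(2).

In an admissible profile, ballast and background agents are at best responses, by Lemmas 5 and 6. By Lemmas 3 and 5, the best response steps of vertex agents are exactly the improving flips of the network. So every best response sequence stays admissible and is an ascent of the network.

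If the sequence ends in an equilibrium, Lemmas 2 and 7 turn it into an ascent of $Q$ from $s$ to a local maximum. This ascent is no longer than the sequence, and its last state can be read from the equilibrium. All constructions take polynomial time, so the two claims follow from Theorem 1(3) and Theorem 1(2). ∎

**Corollary 1.** *In any attraction game of input length $L$, a $\delta$-equilibrium can be computed in time polynomial in $L$ and $1/\delta$. If this can be done in time polynomial in $L$ and $\log(1/\delta)$, then every problem in PLS can be solved in polynomial time.*

*Proof.* The first claim is the usual potential argument. Start on the grid of Lemma 1, and make grid best response steps that gain more than $\delta$ for as long as possible. Since $0\le\Phi\le H(n)$, there are at most $H(n)/\delta$ such steps.

For the second claim, use the games of Section 5 with $m=1$, in which every profile is tiled. By (4), each agent in a $\delta$-equilibrium is within $\delta N^{O(1)}$ of $X_i$. The density is bounded, so moving one agent by a distance $d$ changes every utility by $O(d)$. Rounding each agent to a nearest point of $X_i$ therefore gives an admissible $\delta N^{O(1)}$-equilibrium.

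The coefficients of the network have a common denominator of polynomial length, so every positive gain is at least $2^{-L^{O(1)}}$. For a suitable $\delta$ with $\log(1/\delta)$ polynomial in $L$, the rounded profile thus represents a local maximum. Lemma 2 and Theorem 1(1) finish the proof. ∎
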